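\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumerate,times,hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Mem}{\mathrm{Mem}}
\newcommand{\Pow}{\mathrm{Pow}}
\newcommand{\En}{\mathcal{E}}
\def\eop{\hfill $\Box$}

\begin{document}
\begin{center}
{\Large\bf A Sharp Memorization Threshold for Data Misappropriation\\[3pt]
Detection with Undetectable Watermarks}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Providers of large language models watermark their outputs in the hope that any model trained on those outputs will inherit the watermark. They also want users not to notice it. The statistical theory of data misappropriation detection has taken inheritance as an assumption. We determine when it holds. Define the memorization of a training procedure as the largest information per response that the trained model carries about a group of its training responses. For every language model and every procedure that chooses its $N$ prompts in advance, some stateless watermark that is undetectable with $Q$ queries is inherited if and only if the memorization exceeds $2\log Q$, up to an additive $O(\log N)$. The impossibility covers all such watermarks and all tests, and a randomized Gumbel-max watermark attains the threshold. For $\varepsilon$-differentially private training, the critical number of queries has the exact order $N^{3/2}\sinh(\varepsilon/2)$, attained by a red-green-list watermark. We also treat watermarks that are only computationally undetectable. Noisy gradient training erases all of them, and one that is inherited without memorization yields public-key encryption.
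\end{abstract}

\section{Introduction}
\label{sec:intro}

A large language model (LLM) that is open to queries is also open to imitation. A competitor can collect its responses and train another model on them. Cai, Li and Zhang \cite{clz} call this \emph{data misappropriation} and formulate its detection as a hypothesis test. The owner watermarks the responses, and a detector tests whether the competitor's model depends on the secret key. They derive optimal tests when the new model inherits the watermark completely, or partially within a given total variation distance. Inheritance itself is an assumption of that theory, supported by the intuition that training cannot separate a watermark from the content that carries it. This article studies the question behind the assumption: \emph{When does a trained model inherit a watermark that users cannot notice?}

Watermarks differ widely in how noticeable they are. The red-green-list watermark \cite{kgw} shifts the token probabilities. The Gumbel-max watermark \cite{aaronson} is unbiased for a single token, but with a fixed key it repeats its answer whenever a prompt is repeated. Christ, Gunn and Zamir \cite{cgz} introduced \emph{undetectable} watermarks, which no one without the key can distinguish from the original model, even after many queries. Undetectability rules out every measurable loss of quality or diversity. Experiments suggest that it conflicts with inheritance, also known as radioactivity: watermarks with less distortion or longer hash windows are harder to learn \cite{gu,sander}. Such experiments cannot tell whether a better design would avoid the conflict.

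In this article, we show that the conflict is unavoidable and find where it begins. We allow an arbitrary language model, an arbitrary training procedure, and an arbitrary watermark that keeps no state between calls. There are four contributions.

First, we prove a limit on inheritance. Consider a procedure that chooses $N$ prompts in advance and retains at most $b$ nats per response about every group of responses. We show that any watermark it inherits can be noticed \emph{without the key} in $O(N^{5/2}e^{b/2})$ queries. The bound does not depend on the vocabulary, the text length or the size of either model. It holds even if the detector sees the trained weights and has unlimited computing power.

Second, we show that the Gumbel-max watermark with a random nonce matches this limit for every language model and every such procedure. The threshold for a watermark that is undetectable with $Q$ queries is therefore $2\log Q$ nats per response. For example, a model with $d$ one-bit parameters, each fitted by a majority vote of $N$ responses, inherits watermarks up to $\log_2Q\approx d/(2N)$ and no further. For adaptively chosen prompts we place the threshold between $\log Q$ and $2\log Q$. This suffices to characterize the procedures that inherit a watermark undetectable with polynomially many queries.

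Third, we remove the polynomial slack in $N$ for differentially private training. With privacy parameter $\varepsilon$, the critical number of queries is of order $N^{3/2}\sinh(\varepsilon/2)$, and a red-green-list watermark attains it. As a consequence, any finite class of models can be distilled with the usual number of samples while every sufficiently undetectable watermark is erased.

Finally, we consider watermarks that are undetectable only to efficient observers. We prove that noisy gradient training erases all of them, for every architecture. For general efficient training with fixed prompts, we prove that inheritance without memorization implies public-key encryption. Such inheritance does occur under the learning with errors assumption, so this exception cannot be removed.

The closest work is \cite{clz}, which builds on the testing framework of \cite{lrwls}, and the recent analysis of multi-teacher distillation in \cite{jli}. Both specify the token distribution of the trained model and then ask how much text a test needs. The latter also shows that a hash-window key cannot be learned on contexts absent from the training corpus. We make no assumption on the trained model and optimize over the watermark as well as the test. Empirical work has strengthened inheritance \cite{adfp} and removed it \cite{pan}. The unremovability theorem of \cite{cgmr} concerns a perturbation of the weights, which an observer who knows the original model can notice. The impossibility theorem of \cite{sand} concerns the editing of one output with quality and perturbation oracles, and \cite{gms} studies the prevention of distillation rather than its detection. Another related line measures memorization by the information that a model carries about its data \cite{dfhprr,brown,fkl}. Cai, Li and Zhang distinguish misappropriation detection from membership inference, since the former seeks a pattern in the distribution and the latter seeks particular records. Our results show that a statistically undetectable watermark is inherited only through information about particular records.

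Several tools are borrowed. Thresholds indexed by subsets are familiar from channel resolvability \cite{hv,steinberg}, which analyzes random codebooks. Our converse must instead handle an arbitrary watermark with about the square root of the codebook size in queries. It uses a collision statistic, as in uniformity testing \cite{paninski}, and a greedy decomposition modeled on the spread arguments of \cite{gpw,alwz}. The ideas behind the other constructions are credited where they appear.

In summary, memorization determines how undetectable an inherited watermark can be. To our knowledge, this is the first characterization of inheritance that applies to all stateless watermarks and arbitrary training procedures.

Section \ref{sec:setup} describes the model, and Section \ref{sec:limit} states the general limit. Sections \ref{sec:gumbel} and \ref{sec:redgreen} give matching results for the Gumbel-max and red-green-list watermarks. Section \ref{sec:comp} treats computational undetectability. The proofs are in the appendix.

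\section{Problem Setup}
\label{sec:setup}

We write $[N]=\{1,\ldots,N\}$ and $x_S=(x_i)_{i\in S}$. We let $\mathbf 1\{\cdot\}$ denote an indicator and $TV$ the total variation distance. Logarithms are natural unless a base is shown.

Prompts and responses are token strings of bounded length, so they range over finite sets $\mathcal U$ and $\mathcal X$. A \emph{model} $R$ assigns a distribution $R(\cdot|u)$ on $\mathcal X$ to each $u\in\mathcal U$. We denote the unwatermarked model by $P$ and place no condition on it. A \emph{watermark} consists of a random key $\zeta$ and a model $P_\zeta$ for each value of the key. Given $\zeta$, each call with prompt $u$ is answered by a fresh draw from $P_\zeta(\cdot|u)$. Thus tokens within a response may depend on each other and on the key in any way, but no state is carried between calls. This covers the schemes of \cite{aaronson,kgw,kthl,cgz,prc}. It excludes an owner who stores the responses served and later tests them for membership.

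As in \cite{clz}, the \emph{victim} owns $P$ and serves $P_\zeta$, the \emph{suspect} trains a new model, and the \emph{detector} holds $\zeta$. The suspect's \emph{training procedure} is any randomized algorithm that submits prompts $u_1,\ldots,u_N$, receives responses $X=(X_1,\ldots,X_N)$, and returns a trained model. It may filter or paraphrase the responses and mix in other data that are independent of $\zeta$. We call it \emph{offline} if all prompts are chosen before any response is seen.

Let $Y$ consist of the prompts and the trained model. Let $A(y|x)$ be the density of $Y$, with respect to a common measure $dy$, when the responses are forced to equal $x\in\mathcal X^N$. When the procedure queries a model $R$, the pair $(X,Y)$ has density
\begin{equation}\label{eq:joint}
A(y|x)\prod_{i=1}^N R(x_i|u_i),
\end{equation}
where $u_1,\ldots,u_N$ are read from $y$. This holds for adaptive prompts too, as one sees by conditioning on the randomness of the procedure.

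We add a fourth role. An \emph{auditor} knows $P$ and the watermarking scheme but not the key. It queries a model, possibly adaptively, and then decides whether to raise a flag. Its \emph{advantage} is the probability of a flag under $P_\zeta$, averaged over $\zeta$, minus the probability of a flag under $P$.

\begin{definition}[\textbf{Undetectability}]
A watermark is $(Q,\eta)$-undetectable if every auditor making at most $Q$ queries has advantage at most $\eta$.
\end{definition}

This is the definition of \cite{cgz} with a bound on queries in place of running time. Their construction satisfies it when the hash function is modeled as a secret random function. We return to bounds on running time in Section \ref{sec:comp}.

\section{A General Limit on Inheritance}
\label{sec:limit}

\subsection{Hypotheses and memorization}

Fix $P$ and a training procedure. The detector observes $(\zeta,Y)$ and tests
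\[
\mathcal H_0:\ Y\text{ is independent of }\zeta;\qquad
\mathcal H_1:\ Y\text{ is produced by the procedure from }P_\zeta .
\]
A test $\psi(\zeta,Y)\in[0,1]$ has level $\alpha$ if $\E\psi\le\alpha$ for every $Y$ independent of $\zeta$. Tests based on the suspect's generated text are included, since the text can be sampled from $Y$. For $\alpha,\eta\in(0,1)$, let $\Pow(Q,\eta,\alpha)$ be the supremum of the power over all $(Q,\eta)$-undetectable watermarks and all tests of level $\alpha$.

Let $\PP_0$ denote the law \eqref{eq:joint} with $R=P$, and let $\nu$ denote the law of $Y$ under $\PP_0$ as well as its density. For $S\subseteq[N]$, define
\[
L(y,x_S)=\frac1{\nu(y)}\sum_{x_{[N]\setminus S}}A(y|x)\prod_{i\notin S}P(x_i|u_i).
\]
By Bayes' rule, $L(y,x_S)$ is the posterior probability of $x_S$ given $y$, divided by $\prod_{i\in S}P(x_i|u_i)$.

\begin{definition}[\textbf{Memorization}]
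The memorization of the procedure and its tail function are
\[
\Mem(x,y)=\max_{\emptyset\ne S\subseteq[N]}\frac{\log L(y,x_S)}{|S|},\qquad
F(b)=\PP_0\{\Mem(X,Y)>b\}.
\]
We set $\Mem(x,y)=\infty$ if $\nu(y)=0$.
\end{definition}

The function $F$ involves no watermark, since it describes training on ordinary samples from $P$. Groups are needed in the definition. If the trained model is the bitwise XOR of two uniform $d$-bit responses, it is independent of each response but retains $d/2$ bits per response about the pair.

\subsection{Upper bound on the power}

\begin{theorem}\label{thm:limit}
(Limit on inheritance). Let $b\ge0$ and $\gamma\in(0,1]$. Put $B=e^{b}$ if the procedure is offline, and $B=e^{2b}$ otherwise. If $Q\ge5000\,\gamma^{-7/2}N^{5/2}\sqrt B$, then
\[
\Pow(Q,\eta,\alpha)\le\alpha+\delta+\sqrt{2\alpha\delta},\qquad\text{where }\delta=F(b)+\eta+\gamma .
\]
\end{theorem}

When $\alpha$, $\eta$ and $\gamma$ are small constants, the power against an offline procedure is thus essentially at most $F(2\log Q-5\log N-O(1))$. When $\delta$ is small, no test does noticeably better than a coin flip of the same level. This does not contradict the experiments in \cite{clz}, whose watermarks are noticeable with few queries.

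The proof turns the training procedure into an auditor. The auditor collects two pools of responses. Each pool defines a distribution of trained models, obtained by training on a random selection from that pool. The auditor computes the inner product of the two densities, relative to $\nu$. Its expectation is one plus the $\chi^2$ divergence caused by the watermark.

The difficulty is the variance. Memorization is controlled only under $P$, whereas $P_\zeta$ is arbitrary and may be almost singular to $P$. We therefore remove, one at a time, groups of responses that have too much influence on the inner product. If a training set contains a removed group, a second statistic flags it. After the removals, the inner product concentrates.

\section{Analysis of Gumbel-max Watermark}
\label{sec:gumbel}

\subsection{Rejection rule}

We add a random nonce to the Gumbel-max watermark, in the spirit of the random key shifts of \cite{kthl}. The key consists of independent uniform variables $U_{j,c,\omega}$, one for each nonce $j\in[K]$, context $c$ and token $\omega$. The context is the prompt together with all tokens generated so far. On each call, the victim draws $j$ uniformly from $[K]$ and generates tokens by the rule $\argmax_\omega\log U_{j,c,\omega}/P_{c,\omega}$, where $P_{c,\omega}$ is the next-token probability. Let $C_j(u)$ be the response that results from nonce $j$ and prompt $u$.

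The detector rejects $\mathcal H_0$ if $\nu(Y)>0$ and there are a nonempty $S\subseteq[N]$ and distinct nonces $(j_i)_{i\in S}$ such that
\begin{equation}\label{eq:rule}
L\big(Y,(C_{j_i}(u_i))_{i\in S}\big)>(2NK/\alpha)^{|S|}.
\end{equation}

\begin{theorem}\label{thm:gumbel}
(Level and power). Let $K=\lceil Q^2/(2\eta)\rceil$. The watermark above is $(Q,\eta)$-undetectable. For every training procedure, the rule \eqref{eq:rule} has level $\alpha$ and power at least
\[
\Big(1-\frac{\eta N^2}{Q^2}\Big)\,F\Big(2\log Q+\log\frac{2N}{\alpha\eta}\Big).
\]
\end{theorem}

The watermark does not depend on the training procedure. The test does: it uses the prompts and the function $L$, and it may take exponential time. Its purpose is to locate the statistical limit.

\subsection{Optimality}

We state the consequences of Theorems \ref{thm:limit} and \ref{thm:gumbel} on two scales. For the second, index the problem by a security parameter $\lambda$, with $N$ bounded by a polynomial in $\lambda$. Call a watermark \emph{statistically undetectable} if, for every $c>0$, it is $(\lambda^c,\lambda^{-c})$-undetectable for all large $\lambda$. Call it \emph{inherited} if the power of some test exceeds its level by $\lambda^{-c}$, for some $c$ and infinitely many $\lambda$. Call the memorization \emph{logarithmic} if, for every $c>0$, there is a $C>0$ with $F(C\log\lambda)\le\lambda^{-c}$ for all large $\lambda$.

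\begin{theorem}\label{thm:optimal}
(Optimality).
\begin{enumerate}[(a)]
\item (Sharp threshold). Consider a sequence of problems with $Q\to\infty$, $\eta\to0$ and $\log\{N/(\alpha\eta)\}=o(\log Q)$. Suppose $\Mem(X,Y)/\log Q\to\rho$ in $\PP_0$-probability. If $\rho>2$, then $\Pow(Q,\eta,\alpha)\to1$. If $\rho<2$ and the procedures are offline, or if $\rho<1$, then $\Pow(Q,\eta,\alpha)-\alpha\to0$.
\item (Dichotomy). A training procedure, offline or not, inherits some statistically undetectable watermark if and only if its memorization is not logarithmic.
\end{enumerate}
\end{theorem}

Part (a) leaves the range $1\le\rho\le2$ undecided for adaptive prompts. We illustrate it with a procedure that only aggregates its data.

\begin{proposition}\label{prop:majority}
(Majority vote). Let responses be uniform on $\{-1,1\}^d$, let $N\ge3$ be odd, and let the trained model be the coordinatewise majority of $N$ responses to a fixed prompt. If $d/(N\log N)\to\infty$, then $N\cdot\Mem(X,Y)/d\to\log2$ in $\PP_0$-probability.
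\end{proposition}

The threshold here is $\log_2Q=d/(2N)$, half the number of stored bits per training response. Undetectable watermarks can therefore be inherited without verbatim copying. At a fixed model size, a larger training set lowers the threshold.

\section{Analysis of Red-green-list Watermark}
\label{sec:redgreen}

\subsection{Optimality under private training}

When the memorization is bounded, the critical $Q$ is polynomial in $N$, and its exponent matters. A procedure is \emph{$\varepsilon$-differentially private} \cite{dmns} if $A(y|x)\le e^\varepsilon A(y|x')$ whenever $x$ and $x'$ differ in one response. Define
\[
\chi=\sinh^2(\varepsilon/2),\qquad Q_*=N\sqrt{N\chi}=N^{3/2}\sinh(\varepsilon/2).
\]

\begin{theorem}\label{thm:private}
(Critical number of queries). Let $N\chi\ge1$ and $\gamma\in(0,1)$.
\begin{enumerate}[(a)]
\item (All watermarks). For every $P$ and every offline $\varepsilon$-differentially private procedure, $Q\ge260\,\gamma^{-5}Q_*$ implies $\Pow(Q,\eta,\alpha)\le\alpha+\eta+3\gamma$.
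\item (Red-green-list watermark). Let $N\ge4000\,\gamma^{-4}$. There are a model $P$, an offline $\varepsilon$-differentially private procedure and a red-green-list watermark with the following properties. The watermark is $(Q,\gamma)$-undetectable for all $Q\le\gamma^4Q_*/800$, and a test of level $\gamma$ has power at least $1-\gamma$.
\end{enumerate}
\end{theorem}

For constant $\varepsilon$, a watermark can thus be inherited from $N$ responses while remaining unnoticeable in a sample larger by a factor of order $\sqrt N$. No larger gap is possible. Part (b) uses the soft version of the watermark, which raises the probability of green tokens without excluding red ones.

\subsection{The cost of erasing the watermark}

The suspect chooses the training procedure, so it is natural to ask what it costs to stay below the threshold.

\begin{corollary}\label{cor:erase}
(Distillation without inheritance). Let $\mathcal M$ be a finite class of at least two models, $\pi$ a distribution of prompts, and $\beta\in(0,1)$. There is an offline procedure with $N=O(\beta^{-2}\log|\mathcal M|)$ such that the following holds for every $P\in\mathcal M$, every $\gamma\in(0,1)$ and every $(260\gamma^{-5}N^{3/2},\eta)$-undetectable watermark. The trained model $\widehat P$ satisfies
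\[
\E_{u\sim\pi}TV\big(\widehat P(\cdot|u),P(\cdot|u)\big)\le\beta
\]
with probability at least $0.9-\eta$, and every test of level $\alpha$ has power at most $\alpha+\eta+3\gamma$.
\end{corollary}

This sample size has the same order as the usual bound for selecting a model from $\mathcal M$ with no attempt at concealment. The procedure need not be computationally efficient.

\section{Analysis of Computationally Undetectable Watermarks}
\label{sec:comp}

A watermark is \emph{computationally undetectable} if every auditor running in time polynomial in $\lambda$ has advantage $\lambda^{-\omega(1)}$ \cite{cgz}. Watermarks built from pseudorandom codes \cite{prc} have this weaker property. The auditors constructed above are not efficient, so a separate argument is needed. In this section, $P$ can be sampled in polynomial time.

\subsection{Noisy gradient training}

Consider training with clipped and noisy gradients \cite{abadi}. Fix batches $B_1,\ldots,B_J\subseteq[N]$ such that each index lies in at least one and at most $E$ of them. Starting from a random initialization $G_0$, the procedure computes
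\begin{equation}\label{eq:sgd}
G_j=\sum_{i\in B_j}g_j(G_{<j},u_i,x_i)+\sigma\xi_j,\qquad j=1,\ldots,J.
\end{equation}
Here the $g_j$ are arbitrary vector-valued functions with $\|g_j\|_2\le1$, and the $\xi_j$ are independent standard Gaussian vectors. The prompt $u_i$ may be drawn from a distribution depending on $G_{<j}$, where $B_j$ is the first batch containing $i$. The trained model is any function of $G_0,\ldots,G_J$.

\begin{theorem}\label{thm:sgd}
(Efficient auditor). Suppose the power of some test against the procedure \eqref{eq:sgd} exceeds its level by $\tau>0$. Then there is an auditor with advantage at least $2\tau^4N^{-4}e^{-2E/\sigma^2}$. It uses at most $N+1$ queries, one training run and $4E$ additional gradient evaluations.
\end{theorem}

Hence efficient training with $E/\sigma^2=O(\log\lambda)$ erases every computationally undetectable watermark, even against an unbounded detector. The required noise level does not depend on the dimension or the batch size. The proof adapts the simulation of locally private algorithms by statistical queries \cite{klnrs}.

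\subsection{General training}

\begin{theorem}\label{thm:pke}
(Inheritance without memorization).
\begin{enumerate}[(a)]
\item (Public-key encryption is necessary). Suppose that key generation, sampling from $P_\zeta$, training and testing all run in polynomial time, and that the prompts are fixed. Suppose the watermark is computationally undetectable and the memorization is logarithmic. If the test has an efficiently computable level $\alpha$ and power at least $\alpha+\lambda^{-c}$, for some $c$ and all large $\lambda$, then semantically secure public-key encryption exists.
\item (Learning with errors is sufficient). Under the learning with errors assumption stated in Appendix \ref{app:pke}, there is an instance that satisfies all hypotheses of (a) and has $\Mem(X,Y)\to0$.
\end{enumerate}
\end{theorem}

In part (a), the training procedure serves as the encryption algorithm. The construction follows Rothblum's passage from compact homomorphic encryption to public-key encryption \cite{rothblum}. Part (b) is Regev's cryptosystem \cite{regev} read as a watermark. A related use of encryption separates privacy from replicability in \cite{stable}.

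\begin{thebibliography}{99}\small
\bibitem{aaronson} S. Aaronson. Watermarking of large language models. Talk at the Simons Institute, 2023.
\bibitem{abadi} M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar and L. Zhang. Deep learning with differential privacy. \emph{CCS}, 2016.
\bibitem{alwz} R. Alweiss, S. Lovett, K. Wu and J. Zhang. Improved bounds for the sunflower lemma. \emph{Annals of Mathematics}, 194, 2021.
\bibitem{brown} G. Brown, M. Bun, V. Feldman, A. Smith and K. Talwar. When is memorization of irrelevant training data necessary for high-accuracy learning? \emph{STOC}, 2021.
\bibitem{stable} M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar and J. Sorrell. Stability is stable: Connections between replicability, privacy, and adaptive generalization. \emph{STOC}, 2023.
\bibitem{bksw} M. Bun, G. Kamath, T. Steinke and Z. S. Wu. Private hypothesis selection. \emph{NeurIPS}, 2019. arXiv:1905.13229.
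\bibitem{clz} Y. Cai, L. Li and L. Zhang. A statistical hypothesis testing framework for data misappropriation detection in large language models. arXiv:2501.02441.
\bibitem{prc} M. Christ and S. Gunn. Pseudorandom error-correcting codes. \emph{CRYPTO}, 2024.
\bibitem{cgmr} M. Christ, S. Gunn, T. Malkin and M. Raykova. Provably robust watermarks for open-source language models. arXiv:2410.18861.
\bibitem{cgz} M. Christ, S. Gunn and O. Zamir. Undetectable watermarks for language models. \emph{COLT}, 2024.
\bibitem{dfhprr} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Generalization in adaptive data analysis and holdout reuse. \emph{NeurIPS}, 2015.
\bibitem{dmns} C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.
\bibitem{fkl} V. Feldman, G. Kornowski and X. Lyu. Trade-offs in data memorization via strong data processing inequalities. arXiv:2506.01855.
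\bibitem{gms} B. Ghazi, P. Manurangsi and T. Steinke. Is preventing model distillation possible? A theoretical perspective. arXiv:2612.45912.
\bibitem{gpw} M. G\"o\"os, T. Pitassi and T. Watson. Query-to-communication lifting for BPP. \emph{FOCS}, 2017.
\bibitem{gu} C. Gu, X. L. Li, P. Liang and T. Hashimoto. On the learnability of watermarks for language models. \emph{ICLR}, 2024.
\bibitem{hv} T. S. Han and S. Verd\'u. Approximation theory of output statistics. \emph{IEEE Transactions on Information Theory}, 39, 1993.
\bibitem{klnrs} S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova and A. Smith. What can we learn privately? \emph{SIAM Journal on Computing}, 40, 2011.
\bibitem{kgw} J. Kirchenbauer, J. Geiping, Y. Wen, J. Katz, I. Miers and T. Goldstein. A watermark for large language models. \emph{ICML}, 2023.
\bibitem{kthl} R. Kuditipudi, J. Thickstun, T. Hashimoto and P. Liang. Robust distortion-free watermarks for language models. \emph{TMLR}, 2024.
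\bibitem{jli} J. Li. Superposition and dilution of language-model watermarks under multi-teacher distillation. arXiv:2612.19098.
\bibitem{lrwls} X. Li, F. Ruan, H. Wang, Q. Long and W. J. Su. A statistical framework of watermarks for large language models: Pivot, detection efficiency and optimal rules. \emph{Annals of Statistics}, 53, 2025.
\bibitem{pan} L. Pan, A. Liu, S. Huang, Y. Lu, X. Hu, L. Wen, I. King and P. S. Yu. Can LLM watermarks robustly prevent unauthorized knowledge distillation? \emph{ACL}, 2025.
\bibitem{paninski} L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. \emph{IEEE Transactions on Information Theory}, 54, 2008.
\bibitem{regev} O. Regev. On lattices, learning with errors, random linear codes, and cryptography. \emph{Journal of the ACM}, 56, 2009.
\bibitem{rothblum} R. Rothblum. Homomorphic encryption: From private-key to public-key. \emph{TCC}, 2011.
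\bibitem{sv} A. Sahai and S. Vadhan. A complete problem for statistical zero knowledge. \emph{Journal of the ACM}, 50, 2003.
\bibitem{sander} T. Sander, P. Fernandez, A. Durmus, M. Douze and T. Furon. Watermarking makes language models radioactive. \emph{NeurIPS}, 2024.
\bibitem{steinberg} Y. Steinberg. Resolvability theory for the multiple-access channel. \emph{IEEE Transactions on Information Theory}, 44, 1998.
\bibitem{oue} T. Wang, J. Blocki, N. Li and S. Jha. Locally differentially private protocols for frequency estimation. \emph{USENIX Security}, 2017.
\bibitem{adfp} Y. E. Xu, J. Kirchenbauer, Y. Savani, A. Trockman, A. Robey, T. Goldstein, F. Fang and J. Z. Kolter. Antidistillation fingerprinting. \emph{ICML}, 2026. arXiv:2602.03812.
\bibitem{sand} H. Zhang, B. L. Edelman, D. Francati, D. Venturi, G. Ateniese and B. Barak. Watermarks in the sand: Impossibility of strong watermarking for generative models. arXiv:2311.04378.
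\end{thebibliography}

\appendix

\section{Proofs for the General Limit in Section \ref{sec:limit}}
\label{app:limit}

\subsection{Two supporting lemmas}

Fix a product law $\mu=\mu_1\otimes\cdots\otimes\mu_N$ on $\mathcal X^N$, an integer $q\ge1$ and a number $\Lambda\ge1$. A \emph{pool} consists of $q$ independent draws from each $\mu_i$. We identify it with the product of its $N$ empirical distributions. Let $D$ and $D'$ be independent pools.

Let $\Psi$ map each $x\in\mathcal X^N$ to a nonnegative function in some $L^2$ space. For a product law $\mu'$, let $\Psi_{\mu'}(x_S)$ be the average of $\Psi(x)$ over $x_i\sim\mu'_i$, $i\notin S$. Define
\[
\En_\Psi(x_S)=\|\Psi_\mu(x_S)\|^2,\qquad
T_\Psi(x_S)=\langle\Psi_D(x_S),\Psi_{D'}(x_S)\rangle,\qquad
v=(1+\sqrt\Lambda/q)^{2N}-1 .
\]
We write $\emptyset$ for $x_\emptyset$. Then $\E T_\Psi(x_S)=\En_\Psi(x_S)$, and $T_\Psi\le T_\Phi$ whenever $0\le\Psi\le\Phi$.

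\begin{lemma}\label{lem:var}
Fix $x_S$. If $\En_\Psi(x_S,x_U)\le M\Lambda^{|U|}$ for all $U\subseteq[N]\setminus S$ and all $x_U$, then $\Var\,T_\Psi(x_S)\le vM\,\En_\Psi(x_S)$.
\end{lemma}

\begin{proof}
The statistic $T_\Psi(x_S)$ is the average of $\langle\Psi(x_S,w),\Psi(x_S,w')\rangle$ over all ways of picking each coordinate of $(w,w')$ among its $q$ draws. Its square is an average over two independent picks. Suppose the two picks use the same draw exactly on the coordinates $U$ of $w$ and $V$ of $w'$. This has probability at most $q^{-|U|-|V|}$. In that case the expected product is $\E k_{U,V}^2$, where
\[
k_{U,V}=\langle\Psi_\mu(x_S,w_U),\Psi_\mu(x_S,w'_V)\rangle
\]
and the coordinates of $w_U$ and $w'_V$ are drawn independently from the $\mu_i$. We have $\E k_{U,V}=\En_\Psi(x_S)$. By the Cauchy--Schwarz inequality, $0\le k_{U,V}\le M\Lambda^{(|U|+|V|)/2}$. Hence
\[
\E T_\Psi(x_S)^2\le\En_\Psi(x_S)^2+M\,\En_\Psi(x_S)\sum_{(U,V)\ne(\emptyset,\emptyset)}(\sqrt\Lambda/q)^{|U|+|V|},
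\]
and the last sum is at most $v$.
\end{proof}

\begin{lemma}\label{lem:greedy}
For every nonnegative $\Phi$ and every product law $\mu$, there is a set $G\subseteq\mathcal X^N$ with the following properties, where $\En_*=\En_{\Phi\mathbf 1_G}(\emptyset)$.
\begin{enumerate}[(a)]
\item For each $x\notin G$, there is a nonempty $S$ with $\PP\{T_\Phi(x_S)<\Lambda^{|S|}/2\}\le4v$.
\item If $0<t\le1/3$ and $\En_*>1+3t$, then $\PP\{T_\Phi(\emptyset)\le1+t\}\le v/t^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start with $G=\mathcal X^N$ and repeat the following step. Put $\Psi=\Phi\mathbf 1_G$, and let $M$ be the maximum of $\En_\Psi(x_S)/\Lambda^{|S|}$ over all $S$ and $x_S$. Stop if $M\le\max\{1,\En_\Psi(\emptyset)\}$. Otherwise take the first maximizer $(S,x_S)$ in a fixed order, and delete from $G$ every point that agrees with $x_S$ on $S$. Since $\En_\Psi(x_S)>0$, at least one point is deleted. The process therefore stops.

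At a deletion step, $S$ is nonempty and $\En_\Psi(x_S)>\Lambda^{|S|}$. By maximality, $\En_\Psi(x_S,x_U)\le\En_\Psi(x_S)\Lambda^{|U|}$ for every extension $x_U$. Lemma \ref{lem:var} gives $\Var\,T_\Psi(x_S)\le v\En_\Psi(x_S)^2$. Chebyshev's inequality and $T_\Phi\ge T_\Psi$ then prove (a) for the points deleted at this step.

If $\En_*>1$ at the end, then $M=\En_*$, and Lemma \ref{lem:var} gives $\Var\,T_\Psi(\emptyset)\le v\En_*^2$ for the final $\Psi$. The probability in (b) is therefore at most $v\En_*^2/(\En_*-1-t)^2\le v(1+3t)^2/(2t)^2\le v/t^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:limit}}

Set $t=\gamma/6$, $\Lambda=16NB/\gamma$ and $q=\lceil576N\sqrt\Lambda/\gamma^3\rceil$. Since $e^s-1\le2s$ on $[0,1]$, we have $v\le\gamma^3/144$ and
\begin{equation}\label{eq:const}
4v\le v/t^2\le\gamma/4,\qquad 2\{(1+B/\Lambda)^N-1\}\le\gamma/4 .
\end{equation}

\medskip\noindent\textbf{Step 1}: Truncation.

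Let $Z$ be the list of prompts if the procedure is offline, and let $Z=Y$ otherwise. In both cases $Z$ determines the prompts. Let $\nu_z$ be the conditional law of $Y$ given $Z=z$ under $\nu$. In the second case it is a point mass. Define
\begin{equation}\label{eq:Phi}
\Phi(x)(y)=\frac{A(y|x)}{\nu(y)}\,\mathbf 1\{\Mem(x,y)\le b\},
\end{equation}
with value zero if $\nu(y)=0$. Given $z$, we view $\Phi(x)$ as an element of $L^2(\nu_z)$. We claim that
\begin{equation}\label{eq:nullenergy}
\En_\Phi(x_S)\le B^{|S|}\quad\text{for all }S\text{ and }x_S,\qquad\text{when }\mu_i=P(\cdot|u_i)\text{ for all }i.
\end{equation}
If $L(y,x_S)>e^{b|S|}$, then $S$ is nonempty and the indicator in \eqref{eq:Phi} vanishes on every extension of $x_S$. Otherwise $\Phi_\mu(x_S)(y)\le L(y,x_S)\le e^{b|S|}$. Thus $\Phi_\mu(x_S)\le e^{b|S|}$ everywhere, which gives \eqref{eq:nullenergy} with $B=e^{2b}$. For an offline procedure, the law of the prompts under $A(\cdot|x)$ does not depend on $x$. Hence $\int\Phi(x)\,d\nu_z\le1$ for every $x$, and $\En_\Phi(x_S)\le e^{b|S|}\int\Phi_\mu(x_S)\,d\nu_z\le e^{b|S|}$.

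\medskip\noindent\textbf{Step 2}: The auditor.

The auditor runs the training procedure on the model under audit and obtains $(X,Y)$. It then submits each $u_i$ another $2q$ times to form pools $D$ and $D'$. It computes inner products in $L^2(\nu_Z)$ and raises a flag if
\[
\Mem(X,Y)>b,\quad\text{or}\quad T_\Phi(\emptyset)>1+t,\quad\text{or}\quad T_\Phi(X_S)\ge\Lambda^{|S|}/2\ \text{ for some }S\ne\emptyset .
\]
The number of queries is $N+2Nq\le3N+4608\gamma^{-7/2}N^{5/2}\sqrt B\le Q$.

Suppose the model under audit is $P$. The first event has probability $F(b)$. Now condition on $(X,Y)$. By \eqref{eq:nullenergy} and Lemma \ref{lem:var} with $M=1$, the statistic $T_\Phi(\emptyset)$ has mean at most one and variance at most $v$. So the second event has probability at most $v/t^2$. By \eqref{eq:nullenergy} and Markov's inequality, the third has probability at most $2\sum_{S\ne\emptyset}(B/\Lambda)^{|S|}$. By \eqref{eq:const}, the total is at most $F(b)+\gamma/2$. Writing $\PP_1$ for probability under a $(Q,\eta)$-undetectable watermark, we conclude that
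\begin{equation}\label{eq:flag}
\PP_1(\text{flag})\le F(b)+\eta+\gamma/2 .
\end{equation}

\medskip\noindent\textbf{Step 3}: A likely event under the watermark.

For each $(\zeta,z)$, apply Lemma \ref{lem:greedy} with $\mu_i=P_\zeta(\cdot|u_i)$ to obtain $G(\zeta,z)$ and $\En_*(\zeta,z)$. Define
\[
\mathcal G=\{\Mem(X,Y)\le b,\ \ X\in G(\zeta,Z),\ \ \En_*(\zeta,Z)\le1+3t\},\qquad\delta'=1-\PP_1(\mathcal G).
\]
Given $(\zeta,X,Y)$, the pools are fresh draws from $\mu$. If $\mathcal G$ fails, Lemma \ref{lem:greedy} and \eqref{eq:const} show that the flag is raised with conditional probability at least $1-\gamma/4$. With \eqref{eq:flag}, this gives $\delta'\le F(b)+\eta+3\gamma/4$. Equivalently, $\delta'+3t/2\le\delta$.

\medskip\noindent\textbf{Step 4}: The power.

By \eqref{eq:joint}, we have $\PP_1(Y\in dy,\ \mathcal G\mid\zeta)=a(\zeta,y)\nu(y)\,dy$, where
\[
a(\zeta,y)=(\Phi\mathbf 1_G)_\mu(\emptyset)(y)\cdot\mathbf 1\{\En_*\le1+3t\}.
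\]
Here $\mu$, $G$ and $\En_*$ are those belonging to $\zeta$ and to the value of $z$ determined by $y$. Let $\E_0$ denote expectation when $Y\sim\nu$ is independent of $\zeta$. Then $\E_0a=1-\delta'$. Conditioning on $(\zeta,Z)$ gives $\E_0a^2=\E_0[\En_*\mathbf 1\{\En_*\le1+3t\}]\le1+3t$. Hence $\E_0(a-1)^2\le3t+2\delta'\le2\delta$.

A test $\psi$ of level $\alpha$ has $\E_0\psi^2\le\E_0\psi\le\alpha$. Its power is therefore at most
\[
\delta'+\E_0(\psi a)=\delta'+\E_0\psi+\E_0\{\psi\,(a-1)\}\le\delta+\alpha+\sqrt{2\alpha\delta}.
\]
This proves Theorem \ref{thm:limit}. \eop

\section{Proofs for Gumbel-max Watermark in Section \ref{sec:gumbel}}

\subsection{Proof of Theorem \ref{thm:gumbel}}

The Gumbel-max rule draws each token with its correct probability, and distinct contexts use independent uniforms. Hence $C_j(u)\sim P(\cdot|u)$ for fixed $j$ and $u$. The functions $C_1,\ldots,C_K$ are independent.

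Draw the nonces of all calls in advance. If they are distinct, each call uses a function $C_j$ that is independent of everything before it. The transcript then has exactly the unwatermarked law, even for adaptive prompts. Among $Q$ nonces, a repetition has probability at most $Q^2/(2K)\le\eta$. This proves undetectability.

For the level, fix $y$ with $\nu(y)>0$. For fixed $S$ and distinct nonces, the left side of \eqref{eq:rule} has mean one over the key. By Markov's inequality and a union bound, the rejection probability is at most
\[
\sum_{S\ne\emptyset}K^{|S|}\Big(\frac{\alpha}{2NK}\Big)^{|S|}\le e^{\alpha/2}-1\le\alpha .
\]

For the power, the suspect's $N$ nonces are distinct with probability at least $1-\eta N^2/Q^2$. Given this event, $(X,Y)$ has law $\PP_0$. The test then rejects whenever $\Mem(X,Y)>\log(2NK/\alpha)$, because the true nonces satisfy \eqref{eq:rule}. Since $K\le Q^2/\eta$, this proves Theorem \ref{thm:gumbel}. \eop

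\subsection{Proof of Theorem \ref{thm:optimal}}

For (a), the case $\rho>2$ follows from Theorem \ref{thm:gumbel}. In the other cases, take $b=\rho'\log Q$ with $\rho'>\max\{\rho,0\}$, where $\rho'<2$ for offline procedures and $\rho'<1$ otherwise. Then $F(b)\to0$, and the condition of Theorem \ref{thm:limit} eventually holds for each fixed $\gamma$. So $\limsup(\Pow-\alpha)\le\gamma+\sqrt{2\gamma}$ for every $\gamma$. The constant test shows that $\Pow\ge\alpha$.

For (b), suppose first that the memorization is logarithmic. Given $c$, apply Theorem \ref{thm:limit} with $\gamma=\eta=\lambda^{-c}$ and $b=C\log\lambda$. The required $Q$ is polynomial in $\lambda$. For large $\lambda$, the power thus exceeds the level by at most $3\lambda^{-c}+\sqrt{6\lambda^{-c}}$. As $c$ is arbitrary, no statistically undetectable watermark is inherited.

If the memorization is not logarithmic, there are $c$ and $2\le\lambda_1<\lambda_2<\cdots$ such that $F(j\log\lambda)>\lambda^{-c}$ at $\lambda=\lambda_j$. At these values, use Theorem \ref{thm:gumbel} with $Q=\lceil\lambda^{j/5}\rceil$ and $\alpha=\eta=\lambda^{-j/5}$. At all other values, take $P_\zeta=P$. This watermark is statistically undetectable. For large $j$, the argument of $F$ in Theorem \ref{thm:gumbel} is at most $(4j/5)\log\lambda+\log(8N)\le j\log\lambda$. The power is then at least $\lambda^{-c}/2$, while the level is $\lambda^{-j/5}$. This proves Theorem \ref{thm:optimal}. \eop

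\subsection{Proof of Proposition \ref{prop:majority}}

Taking $S=[N]$ gives $L=2^d$, so $\Mem\ge(d/N)\log2$.

For the upper bound, fix $S$ of size $s$. Let $Y_k$ be the $k$th majority bit and $m_k=\E(Y_k|X_S)$. Then $L(Y,X_S)=\prod_{k=1}^d(1+Y_km_k)$, with independent factors. Majority is symmetric, with mean zero and variance one. If $W_r$ is its Fourier weight at degree $r$, then $\E m_k^2=\sum_{r\ge1}W_r\binom sr/\binom Nr\le s/N$. For $\theta\in(0,1]$,
\[
\E\{(1+Y_km_k)^\theta\mid X_S\}=\frac{(1+m_k)^{1+\theta}+(1-m_k)^{1+\theta}}2=\sum_{r\ge0}\binom{1+\theta}{2r}m_k^{2r}\le1+(2^\theta-1)m_k^2,
\]
because the coefficients are nonnegative and sum to $2^\theta$. Hence $\E L^\theta\le\exp\{(2^\theta-1)sd/N\}$.

Fix $\beta>\log2$, and choose $\theta$ so small that $c=\theta\beta-(2^\theta-1)>0$. Markov's inequality gives $\PP_0(L>e^{\beta sd/N})\le e^{-csd/N}$. Summing over $S$ yields $F(\beta d/N)\le(1+e^{-cd/N})^N-1\to0$. This proves Proposition \ref{prop:majority}. \eop

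\section{Proofs for Red-green-list Watermark in Section \ref{sec:redgreen}}

\subsection{Proof of Theorem \ref{thm:private}}

We begin with a sharper variance bound. Fix the prompts, and let $A(y|x)$ and $\nu$ now denote conditional densities given the prompts. For a product law $\mu'$, write $\nu_{\mu'}(y)=\E_{x\sim\mu'}A(y|x)$. Let $D$ and $D'$ be independent pools from $\mu$, as in Appendix \ref{app:limit}.

\begin{lemma}\label{lem:dp}
Let the procedure be $\varepsilon$-differentially private, and let $q\ge2$. For every product law $\mu$ and every function $0\le\phi\le2$,
\[
\Var\int\phi\,\frac{\nu_D\,\nu_{D'}}{\nu_\mu}\,dy\le4\Big\{\frac{q+1}{q-1}\Big(1+\frac\chi{q^2}\Big)^N-1\Big\}.
\]
\end{lemma}

\begin{proof}
Let $\ell_y(x)=A(y|x)/\nu_\mu(y)$. Define $\mathcal T:L^2(\mu)\to L^2(\nu_\mu)$ by $(\mathcal Tf)(y)=\E_\mu(\ell_yf)$. This is a conditional expectation, so its operator norm is at most one. Write $f=\sum_{U\subseteq[N]}f^U$ for the Hoeffding decomposition under $\mu$, and let $\Pi_s$ project onto the terms with $|U|=s$. Put
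\[
d_s=\|\mathcal T\Pi_s\|_{\rm HS}^2=\int\|\Pi_s\ell_y\|^2\,d\nu_\mu(y),
\]
where HS denotes the Hilbert--Schmidt norm. Note that $d_0=1$.

We first bound the $d_s$. If $a\le h\le ae^\varepsilon$, then $(h-a)(ae^\varepsilon-h)\ge0$, and so
\[
\E h^2\le a(1+e^\varepsilon)\E h-a^2e^\varepsilon\le\frac{(1+e^\varepsilon)^2}{4e^\varepsilon}(\E h)^2=(1+\chi)(\E h)^2 .
\]
Changing one coordinate changes $\ell_y$, or any partial average of it, by a factor of at most $e^\varepsilon$. Integrating out the coordinates in $S$ one at a time therefore gives
\[
\sum_{U\subseteq S}\|\ell_y^U\|^2=\E\{\E(\ell_y|X_S)^2\}\le(1+\chi)^{|S|}.
\]
Average this over a random $S$ that contains each index independently with probability $q^{-2}$, and integrate over $y$. We obtain
\begin{equation}\label{eq:ds}
\sum_{s\ge0}d_s\,q^{-2s}\le(1+\chi/q^2)^N .
\end{equation}

The statistic in the lemma is the pool average of $k(x,x')=\int\phi\,\ell_y(x)\ell_y(x')\,d\nu_\mu$. This is the kernel of the operator $\mathcal K=\mathcal T^*\phi\mathcal T$. Let $k^{U,V}$ be its Hoeffding components under $\mu\otimes\mu$. Their pool averages are orthogonal, with second moments $q^{-|U|-|V|}\|k^{U,V}\|^2$. The variance therefore equals
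\[
\sum_{(s,s')\ne(0,0)}q^{-s-s'}\|\Pi_s\mathcal K\Pi_{s'}\|_{\rm HS}^2 .
\]
Since $\|\mathcal T\|\le1$ and $0\le\phi\le2$, each squared norm is at most $4\min(d_s,d_{s'})\le4d_{\min(s,s')}$. Finally,
\[
\sum_{s,s'\ge0}q^{-s-s'}d_{\min(s,s')}=\frac{q+1}{q-1}\sum_{s\ge0}d_s\,q^{-2s}.
\]
Subtracting the term $s=s'=0$ and using \eqref{eq:ds} proves the lemma.
\end{proof}

We now prove (a). Let $q=\lceil128\sqrt{N\chi}/\gamma^5\rceil$. Since $N\chi\ge1$, the bound in Lemma \ref{lem:dp} is at most
\[
4\{\exp(3/q+N\chi/q^2)-1\}\le32\sqrt{N\chi}/q\le\gamma^5/4 .
\]
The auditor draws the prompts $u$ as the procedure does and collects two pools. This takes $2Nq\le260\gamma^{-5}Q_*$ queries. It raises a flag if $T=\int\nu_D\nu_{D'}/\nu\,dy>1+\gamma^2/2$.

Let $\mu$ be the law of the responses given the key and the prompts. By privacy, $\nu_\mu$ and $\nu$ have the same support. Put $r=\nu_\mu/\nu$ and $\phi=\min(r,2)$. Then $T\ge T_\phi:=\int\phi\,\nu_D\nu_{D'}/\nu_\mu\,dy$. Since $\E_\nu r=1$,
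\[
\E T_\phi-1=\E_\nu(r\phi-2r+1)=\E_\nu\min\{(r-1)^2,1\}\ge\{\E_\nu(1-r)_+\}^2=TV(\nu_\mu,\nu)^2 .
\]
By Chebyshev's inequality, $T_\phi$ is within $\gamma^2/2$ of its mean with probability at least $1-\gamma$. Under $P$, we have $T=T_\phi$ with mean one, so the flag has probability at most $\gamma$. If $TV(\nu_\mu,\nu)>\gamma$, the flag has probability at least $1-\gamma$.

Undetectability now implies that $TV(\nu_\mu,\nu)>\gamma$ with probability at most $\eta+2\gamma$ over $(\zeta,u)$. The power of any test exceeds its level by at most $\E\,TV(\nu_\mu,\nu)\le\eta+3\gamma$. This proves (a).

\medskip
We next prove (b). Use one prompt and one-token responses. Let $P$ be uniform on a vocabulary of size $m=2\lceil12N\chi/\gamma^2\rceil$, so that $24N\chi/\gamma^2\le m\le26N\chi/\gamma^2$. The key consists of independent uniform signs $\zeta_1,\ldots,\zeta_{m/2}$. Token $2j-1$ is green if $\zeta_j=1$, and token $2j$ is green otherwise. Green tokens have probability $(1+\theta)/m$ and red tokens $(1-\theta)/m$, where $\theta=62/(\gamma^2\sqrt N)<1$.

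\medskip\noindent\textbf{Step 1}: Undetectability.

We use the computation of \cite{paninski}. Let $\zeta'$ be an independent key. One plus the $\chi^2$ divergence of $Q$ watermarked responses from $P^{\otimes Q}$ equals
\[
\E\Big(1+\frac{2\theta^2}m\sum_j\zeta_j\zeta'_j\Big)^Q\le\cosh(2Q\theta^2/m)^{m/2}\le\exp(Q^2\theta^4/m)\le e^{\gamma^2}
\]
for $Q\le\gamma^4Q_*/800$. The total variation distance is thus at most $\frac12(e^{\gamma^2}-1)^{1/2}\le\gamma$.

\medskip\noindent\textbf{Step 2}: The procedure.

The suspect fits a noisy unigram model. It keeps each response with probability $1/2$, counts the kept occurrences of each token $\omega$, and adds independent noise to obtain $Y_\omega$.

If $\varepsilon\le2$, the noise is Laplace with scale $2/\varepsilon$. This is private because the counts have $\ell_1$ sensitivity two. The variance is $8/\varepsilon^2\le3/\chi$, since $\sinh(\varepsilon/2)\le0.59\varepsilon$.

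If $\varepsilon>2$, we use asymmetric noise, in the spirit of \cite{oue}. It equals $k\ge0$ with probability $(1-p)p^k$, where $p=1/(e^\varepsilon-1)$. The variance is $p/(1-p)^2\le3/\chi$, since $p<1/6$ and $\chi\le1/(4p)$. To check privacy in response $i$, fix the other responses and whether they are kept. Relative to omitting response $i$, the probability of each output is multiplied by $1/2$ or by $(1+1/p)/2=e^\varepsilon/2$, whatever $x_i$ is. So the procedure is $\varepsilon$-differentially private.

\medskip\noindent\textbf{Step 3}: The test.

Put $V_j=Y_{2j-1}-Y_{2j}$ and $W=\sum_j\zeta_jV_j$. Reject if $W>\|V\|_2/\sqrt\gamma$. For fixed $Y$ we have $\E W^2=\|V\|_2^2$, so the test has level $\gamma$.

Under $\mathcal H_1$, we have $\E(V_j|\zeta)=N\theta\zeta_j/m$. With $s^2=N+3m/\chi\le79N/\gamma^2$, it follows that
\[
\E W=N\theta/2,\qquad\Var\,W\le s^2,\qquad\E\|V\|_2^2\le(N\theta)^2/(2m)+s^2 .
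\]
Our choice of $\theta$ gives $16s^2/(N\theta)^2\le\gamma^2/3$. By the inequalities of Chebyshev and Markov,
\[
\PP(W\le N\theta/4)\le\frac{\gamma^2}3,\qquad
\PP\big(\|V\|_2\ge\sqrt\gamma N\theta/4\big)\le\frac8{\gamma m}+\frac\gamma3\le\frac{2\gamma}3 .
\]
Outside these two events the test rejects. This proves Theorem \ref{thm:private}. \eop

\subsection{Proof of Corollary \ref{cor:erase}}

We use the following case of \cite[Theorem 1.1]{bksw}. For every finite set $\mathcal F$ of distributions, there is a $1$-differentially private algorithm that takes $O(\beta^{-2}\log|\mathcal F|)$ independent samples from an unknown member of $\mathcal F$. With probability at least $0.9$, it returns a member within total variation distance $\beta$ of the truth.

Draw the prompts independently from $\pi$, and apply this algorithm with $N\ge4$ to the joint laws $\pi(u)R(x|u)$, $R\in\mathcal M$. An auditor can run the procedure and check its accuracy with $N$ queries. So the watermark lowers the success probability by at most $\eta$. The bound on the power is Theorem \ref{thm:private}(a) with $\varepsilon=1$, since $1/2<\sinh(1/2)<1$. This proves Corollary \ref{cor:erase}. \eop

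\section{Proofs for Computationally Undetectable Watermarks in Section \ref{sec:comp}}

\subsection{Proof of Theorem \ref{thm:sgd}}

Given $\zeta$, let $h_i$ be the law of $Y$ when responses $1,\ldots,i$ come from $P_\zeta$ and the others come from $P$. Then
\begin{equation}\label{eq:hybrid}
\tau\le\E_\zeta TV(h_0,h_N)\le\sum_{i=1}^N\E_\zeta TV(h_{i-1},h_i).
\end{equation}

Define the $i$th \emph{reference run} as follows. Responses with index below $i$ come from $P_\zeta$, and those with index above $i$ come from $P$. The prompt $u_i$ is drawn as usual, but its terms are omitted from \eqref{eq:sgd}. In this run, put
\[
\ell(x)=\exp\sum_{j:\,i\in B_j}\Big\{\frac{\langle g_j(G_{<j},u_i,x),\xi_j\rangle}\sigma-\frac{\|g_j(G_{<j},u_i,x)\|_2^2}{2\sigma^2}\Big\}.
\]
For a model $R$ and a function $f$, write $Rf=\sum_xR(x|u_i)f(x)$. Suppose that response $i$ is instead drawn from $R$ and used in training. Comparing Gaussian densities step by step shows that the law of $(G,u,(x_{i'})_{i'\ne i})$ then has density $R\ell$ with respect to the reference run. Hence $2TV(h_{i-1},h_i)\le\E|P_\zeta\ell-P\ell|$, where the expectation is over the reference run.

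The prompt $u_i$ is drawn before the noise vectors that appear in $\ell$. Successive conditioning therefore gives $\E\{\ell(x)^2\mid u_i\}\le M:=e^{E/\sigma^2}$. Put $H=MN/(2\tau)$, $f=\min(\ell/H,1)$ and $\Delta=P_\zeta f-Pf$. Since $(\ell-H)_+\le\ell^2/(4H)$,
\[
2TV(h_{i-1},h_i)\le H\,\E|\Delta|+\frac M{2H}=H\,\E|\Delta|+\frac\tau N .
\]
Averaging over $\zeta$ and a uniform $i$, and using \eqref{eq:hybrid}, we obtain $\E|\Delta|\ge2\tau^2/(MN^2)$.

The auditor picks $i$ uniformly and performs the reference run, with the model under audit in place of $P_\zeta$. It then obtains two responses $x,x'$ to $u_i$ from that model, and draws $w,w'$ from $P(\cdot|u_i)$ itself. It raises a flag with probability
\[
\tfrac12+\tfrac12\{f(x)-f(w)\}\{f(x')-f(w')\}.
\]
This has mean $1/2$ under $P$ and mean $1/2+\E\Delta^2/2$ under the watermark. The advantage is thus at least $2\tau^4/(M^2N^4)$. This proves Theorem \ref{thm:sgd}. \eop

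\subsection{Proof of Theorem \ref{thm:pke}}
\label{app:pke}

We first prove (a). We need a soft covering bound. Let $D$ be a pool drawn from $\mu_i=P(\cdot|u_i)$, and let $\nu_D$ be the law of $Y$ when the training set is drawn from $D$. Take $\Phi$ from \eqref{eq:Phi}. Expanding over two picks as in Lemma \ref{lem:var}, and using \eqref{eq:nullenergy}, gives
\[
\E\|\Phi_D(\emptyset)-\Phi_\mu(\emptyset)\|^2\le\sum_{S\ne\emptyset}q^{-|S|}e^{b|S|}.
\]
The parts of $\nu_D$ and $\nu$ removed by the truncation each have expected mass $F(b)$. Therefore
\begin{equation}\label{eq:cover}
\E\,TV(\nu_D,\nu)\le F(b)+\tfrac12\{(1+e^b/q)^N-1\}^{1/2}.
\end{equation}
Put $\tau=\lambda^{-c}$ and $n=\lceil\lambda/\tau^2\rceil$. As the memorization is logarithmic, we can choose $b=O(\log\lambda)$ and a polynomial $q$ that make \eqref{eq:cover} at most $1/(4n)$ for large $\lambda$.

An \emph{instance} has a secret key $\zeta$ and two public pools, $D^0$ drawn from $P$ and $D^1$ drawn from $P_\zeta$. To send a bit $\beta$ through it, draw a training set from $D^\beta$, train, and send $Y$. A \emph{block} consists of $n$ independent instances that all carry the same bit. The full scheme has $\lambda$ independent blocks. To encrypt a message bit, choose the $\lambda$ block bits uniformly, subject to their sum modulo two being the message.

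The receiver applies the test to each instance. It rejects with probability at most $\alpha$ if $\beta=0$ and at least $\alpha+\tau$ if $\beta=1$, independently across instances. The receiver decodes a block by comparing its rejection frequency with $\alpha+\tau/2$. By Hoeffding's inequality, decryption fails with probability at most $\lambda e^{-\lambda/2}$.

For security, replace each $D^1$ by a pool drawn from $P$. The keys are independent, and encryption uses only the public pools. By computational undetectability and a hybrid argument, no efficient adversary notices the change. After the change, \eqref{eq:cover} shows that $(D^0,D^1,Y)$ is within distance $1/(4n)$ of a law that does not depend on $\beta$. So the two possible laws $\rho_0,\rho_1$ of the public view of a block satisfy $TV(\rho_0,\rho_1)\le1/2$. As in \cite{sv}, the laws of the full view under the two messages differ by $2^{1-\lambda}(\rho_0-\rho_1)^{\otimes\lambda}$. Their distance is $TV(\rho_0,\rho_1)^\lambda\le2^{-\lambda}$. This proves (a).

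For (b), we use the decisional learning with errors assumption \cite{regev} in the following form. There are a prime $p$ with $\lambda\le p\le\lambda^{O(1)}$ and an efficiently samplable integer error $e$ with $|e|\le p/(8\lambda^2)$ that have this property: for a uniform secret $\zeta\in\mathbb Z_p^\lambda$, any polynomial number of independent samples $(a,\langle a,\zeta\rangle+e)$, with $a$ uniform, is computationally indistinguishable from uniform samples in $\mathbb Z_p^{\lambda+1}$.

Let $P$ be uniform on $\mathbb Z_p^{\lambda+1}$, and let $P_\zeta$ be the law of one such sample. The procedure returns the sum modulo $p$ of $N=\lambda^2$ responses. Under $\PP_0$, we have $L=1$ for $S\ne[N]$ and $L=p^{\lambda+1}$ for $S=[N]$. So $\Mem=(\lambda+1)\lambda^{-2}\log p\to0$.

Write the sum as $(a,a')$. The test rejects if $a\ne0$ and $a'-\langle a,\zeta\rangle$ is within $p/8$ of zero modulo $p$. For fixed $a\ne0$, the value $\langle a,\zeta\rangle$ is uniform, so the level is at most $1/4+1/p$. The $N$ errors sum to at most $p/8$ in absolute value, so the power is $1-p^{-\lambda}$. This proves Theorem \ref{thm:pke}. \eop

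\end{document}
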